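# One Variance Bound Suffices: A Short Proof of False Acceptance Control for SAFER

Claude

*Autonomous unpublished manuscript*

## Abstract

SAFER (Hu et al., 2026) screens the inputs of a language model for backdoor triggers using only clean calibration data. Its main theorem bounds the false acceptance rate (FAR) by the target level plus a vanishing excess term. The published proof uses five auxiliary lemmas and three separate concentration arguments. We give a short, self-contained proof whose only estimate of sampling error is the variance of a binomial proportion. The main observation is that the estimated clean proportion is controlled by the sample counts on either side of one deterministic point. These two counts can be treated as additional histogram bins, so one random variable dominates every estimation error. The resulting bound holds at all sample sizes and removes both logarithmic factors from the original theorem.

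## 1 Introduction

A filter placed in front of a backdoored language model should let few triggered inputs through. The FAR measures this as the expected fraction of backdoored inputs among those accepted. It is hard to control because the defender has no labeled examples of the attack.

Hu et al. (2026) address this problem with SAFER. The method estimates a clean score density, a test score density and the proportion of clean inputs. It combines them into a posterior probability of being clean, and accepts a set whose estimated FAR is at most $\alpha$. Their Theorem 1 shows that the true FAR exceeds $\alpha$ by at most a term that decays polynomially in the sample sizes.

Their proof treats the estimators separately. Much of the work concerns the clean proportion, which is computed from empirical p-values that share one calibration set. Each empirical p-value is compared with its population version, and the probability that the two fall on opposite sides of a threshold is then bounded.

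We show that this comparison is unnecessary. Fix a point $\tau$ slightly below the relevant clean quantile, at a distance proportional to the bin width. If the calibration count below $\tau$ is close to its mean, then no test score below $\tau$ contributes to the estimated clean proportion. The test count above $\tau$ then bounds that estimate from above, which is the only direction FAR control requires. These two counts are needed only to the same accuracy as the bin counts, and a sum of variances handles all of them together.

This paper contributes the following:

- **A simpler proof.** Two short lemmas and a deterministic calculation give the theorem. No exponential inequality, union bound or empirical process result is used.
- **A stronger conclusion.** For the same estimators and decision rules, the excess term has no logarithmic factors and is valid at every sample size.
- **Clarified hypotheses.** We avoid a global lower bound on the clean density that the original proof uses but does not list. We also make explicit the domain on which smoothness is assumed.

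## 2 Related Work

**Selection with Posterior Probabilities.** Controlling an error rate through an average of local false discovery rates is an established approach (Sun and Cai, 2007), with extensions to online testing and sample selection (Gang et al., 2023; Wu et al., 2024; Huo et al., 2024). The closest work is Hu et al. (2026), which contains the only earlier proof of this theorem that we know. We retain its outer structure, namely conditioning on the scores and splitting the error of a ratio into three terms. OSCS (2026) studies FAR control in an online setting with a different, recursive estimator.

**Density and Proportion Estimation.** Uniform stochastic error of order $1/(h\sqrt n)$ at bandwidth $h$ is classical. For kernel estimators, Parzen (1962) obtained it from second moments and Nadaraya (1965) from the empirical distribution function. Our Lemma 1 is the standard device of bounding a maximum by a Euclidean norm. SAFER's proportion estimator comes from Storey et al. (2004), and Garg et al. (2021) analyze a related estimator under a similar purity condition. Comparing a sample quantile with a deterministic point is also a textbook technique (Serfling, 1980, Section 2.3). Our contribution is to choose that point at the scale of the bins, so that the proportion estimator needs no probabilistic analysis of its own.

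## 3 Preliminaries

**Data Model.** A fixed scoring function maps inputs into an interval $I\subseteq\mathbb R$. The defender observes i.i.d. clean calibration scores $v_1,\dots,v_{n_0}\sim P_c$ and test scores $w_1,\dots,w_{n_1}$. Test input $j$ has a hidden label $\delta_j$, equal to $0$ if it is clean and $1$ if it is backdoored. The pairs $(w_j,\delta_j)$ are i.i.d. and independent of the calibration scores.

A test input is clean with probability $\pi\in(0,1]$. Its score has law $P_c$ if it is clean and $P_p$ otherwise, so its marginal law is
$$P_{\rm mix}=\pi P_c+(1-\pi)P_p .$$
We write $\rho_c,\rho_{\rm mix}$ for the densities of $P_c,P_{\rm mix}$, and $\hat P_c,\hat P_{\rm mix}$ for the empirical measures of the calibration and test scores.

SAFER orients the scores by a strictly monotone map that enters only through comparisons. Reflecting the score axis if necessary, we assume that larger scores indicate cleaner inputs.

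**Defender's Goal.** The defender computes an accepted set $S\subseteq\{1,\dots,n_1\}$ from the scores, possibly using independent randomness. The quantity to be controlled is
$$\mathrm{FAR}(S)=\mathbb E\left[\frac{\sum_{j\in S}\delta_j}{1\vee|S|}\right].$$

## 4 Methodology

This section recalls the procedure of Hu et al. (2026).

### 4.1 Uncertainty Quantification

The posterior probability that input $j$ is clean and its plug-in estimate are
$$L_j=\Pr(\delta_j=0\mid w_j)=\frac{\pi\rho_c(w_j)}{\rho_{\rm mix}(w_j)},\qquad \hat L_j=\frac{\hat\pi\hat\rho_c(w_j)}{\hat\rho_{\rm mix}(w_j)}. \tag{1}$$

**Estimating the Densities.** Each density is estimated from its own sample by a convex combination of $T$ histograms:
$$\hat\rho(w)=\sum_{t=1}^T\theta_t\,\frac{\hat P(B_t(w))}{|B_t(w)|},\qquad \theta_t\ge0,\quad\sum_{t=1}^T\theta_t=1. \tag{2}$$
Here $B_t(w)$ is the bin containing $w$ in the $t$-th of $T$ fixed partitions of $I$ into intervals. The two samples may use different partitions and weights, and the weights may depend on the data.

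Bin lengths lie in $[ah,bh]$ for constants $0<a\le1\le b$. The scale $h$ equals $h_0$ for the calibration sample and $h_1$ for the test sample, where
$$h_0=n_0^{-\frac1{2(1+\beta_1)}},\qquad h_1=n_1^{-\frac1{2(1+\beta_2)}}, \tag{3}$$
and $\beta_1,\beta_2$ are the exponents in Assumption 1. This includes the estimators of the original analysis, with the bin widths chosen in the proof of its Lemma 4.

**Estimating the Clean Proportion.** For a parameter $\lambda\in(0,1)$, set
$$\hat p_j=\frac{\#\{i:v_i<w_j\}}{n_0+1},\qquad \hat\pi=\frac{\#\{j:\hat p_j>\lambda\}}{n_1(1-\lambda)}. \tag{4}$$
In particular, $0\le\hat\pi\le1/(1-\lambda)$. The population version of $\hat p_j$ is $p_j=P_c((-\infty,w_j])$.

### 4.2 Decision Making

SAFER accepts a largest set $S$ satisfying
$$\frac{\sum_{j\in S}(1-\hat L_j)}{1\vee|S|}\le\alpha. \tag{5}$$
Like the original theorem, ours covers every rule that satisfies (5), however few inputs it accepts.

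## 5 Theoretical Guarantee

We first state the hypotheses and then the bound. The complete proof is in Appendix A.

**Assumption 1 (Regularity).**

1. *Smoothness.* On $I$, the densities $\rho_c$ and $\rho_{\rm mix}$ are Hölder continuous with constant $H>0$ and respective exponents $\beta_1,\beta_2\in(0,1]$.
2. *Bounds.* There are constants $0<l\le M$ and a measurable set $\mathcal W\subseteq I$ with $P_{\rm mix}(\mathcal W)=1$ on which $l\le\rho_{\rm mix}\le M$ and $\rho_c\le M$.
3. *Support.* Both densities vanish outside $[0,R]$.

**Assumption 2 (Separation).** The parameter $\lambda$ satisfies $\Pr(p_j>\lambda\mid\delta_j=1)=0$.

Taking $I=\mathbb R$ gives the assumptions as printed by Hu et al. (2026). We allow any interval because a density that is continuous on all of $\mathbb R$ cannot fall from $l$ to $0$ without placing mass where it is below $l$. The printed conditions therefore cannot all hold (Remark 1), and the meaningful case is $I=[0,R]$. Our proof treats every $I$ in the same way and makes no use of this inconsistency.

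**Theorem 1.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $H,\beta_1,l,M,\lambda,a,b,T$, such that for all $n_0,n_1\ge1$, every rule satisfying (5) obeys*
$$\mathrm{FAR}(S)\le\alpha+C\left(n_0^{-\frac{\beta_1}{2(1+\beta_1)}}+n_1^{-\frac{\beta_2}{2(1+\beta_2)}}\right).$$

Setting $C_1=C_2=C/\sqrt{\log2}$ recovers Theorem 1 and Corollary 1 of Hu et al. (2026).

**Corollary 1.** *Under the same conditions, for all $n_0,n_1\ge2$,*
$$\mathrm{FAR}(S)\le\alpha+C_1n_0^{-\frac{\beta_1}{2(1+\beta_1)}}\sqrt{\log n_0}+C_2n_1^{-\frac{\beta_2}{2(1+\beta_2)}}\sqrt{\log n_1}.$$
*In particular, $\limsup_{n_0,n_1\to\infty}\mathrm{FAR}(S)\le\alpha$.*

## 6 Comparison with the Original Proof

Table 1 shows what replaces each part of the published argument.

| Task | Hu et al. (2026) | This paper |
|---|---|---|
| Densities | Hoeffding's inequality, with union bounds over bins and histograms (their Lemma 4) | One sum of variances |
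| Clean proportion | A symmetric difference bound, a density bound for $p_j$, and two more uses of Hoeffding's inequality (their Lemmas 2, 3, 5) | One fixed cut point, which adds one term to that sum |
| Posterior | Two-sided uniform convergence on an intersection of three events (their Lemma 6) | A one-sided deterministic inequality |
| FAR | Conditioning, then accounting for failure probabilities | Conditioning, then one expectation |

*Table 1: Ingredients of the two proofs.*

The original Lemma 3 also uses $\rho_c\ge l$ throughout the support of $\rho_{\rm mix}$, although Assumption 1 places the lower bound only on $\rho_{\rm mix}$. We need $\rho_c$ to be bounded below only near one quantile, and we derive this from the assumptions. The clean density may therefore vanish where backdoored scores concentrate.

## 7 Conclusion

SAFER's guarantee depends only on the accuracy of its bin counts and of two half-line counts. One variance calculation controls all of these. This gives an elementary proof of FAR control with a smaller excess term.

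## 8 Limitations

The variance bound is matched to the bin widths in (3). Narrower bins and sharper concentration tools may give faster rates, and we make no optimality claim. The constant $C$ involves parameters that a defender will not usually know. We do not analyze power.

## 9 Ethical Considerations

This work is mathematical and uses no data or models. The guarantee assumes independent test inputs and separated scores. It should not be read as protection against an attacker who can violate these conditions.

## A Proofs

### A.1 Auxiliary Lemmas

**Lemma 1 (Sum of variances).** *Let $\hat P$ be the empirical measure of $n$ i.i.d. draws from $P$. Let $\mathcal B$ be a fixed countable family of Borel sets, with each point in at most $m$ of them. Then $Z=\sup_{B\in\mathcal B}|\hat P(B)-P(B)|$ satisfies $\mathbb EZ\le\sqrt{m/n}$.*

*Proof.*
$$(\mathbb EZ)^2\le\mathbb EZ^2\le\sum_{B\in\mathcal B}\operatorname{Var}\hat P(B)\le\sum_{B\in\mathcal B}\frac{P(B)}n\le\frac mn.\qquad\square$$

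**Lemma 2 (A cut point).** *Under Assumptions 1 and 2, there is $\kappa=\kappa(H,\beta_1,l,M,\lambda)>0$ such that for every $h\in(0,1]$, some $\tau\in\mathbb R$ satisfies*
$$P_c((-\infty,\tau])\le\lambda-\kappa h,\qquad P_{\rm mix}((\tau,\infty))\le(1-\lambda)\pi+h.$$

*Proof.* Since $\pi P_c\le P_{\rm mix}$, both laws are carried by $\mathcal W$, so both densities are at most $M$ almost everywhere.

Let $q$ be the largest point with $P_c((-\infty,q])=\lambda$. Then $p_j>\lambda$ exactly when $w_j>q$, so Assumption 2 gives $\rho_{\rm mix}=\pi\rho_c$ almost everywhere on $(q,\infty)$. Every interval $(q,q+s)$ with $s>0$ has positive $P_c$-mass. It therefore contains a point of $\mathcal W$ at which $\rho_c\ge\pi\rho_c=\rho_{\rm mix}\ge l$. By continuity, $\rho_c(q)\ge l$.

Put $r=\min\{\lambda/M,\ (l/(2H))^{1/\beta_1}\}$. The interval $I\cap(-\infty,q]$ has $P_c$-mass $\lambda$, hence length at least $\lambda/M\ge r$. Thus $(q-r,q]\subseteq I$, and there $\rho_c\ge l-Hr^{\beta_1}\ge l/2$. For $\tau=q-rh$ we obtain
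$$P_c((-\infty,\tau])\le\lambda-\tfrac{lr}2h,\qquad P_{\rm mix}((\tau,\infty))\le(1-\lambda)\pi+Mrh.$$
Since $Mr\le1$, the claim holds with $\kappa=lr/2$. $\square$

### A.2 Proof of Theorem 1

Take $\tau$ from Lemma 2 with $h=h_0$. Define:

- $Z_0$, the supremum of $|\hat P_c(B)-P_c(B)|$ over the calibration bins and the set $(-\infty,\tau]$;
- $Z_1$, the supremum of $|\hat P_{\rm mix}(B)-P_{\rm mix}(B)|$ over the test bins and the set $(\tau,\infty)$.

Set
$$\varepsilon=h_0^{\beta_1}+h_1^{\beta_2}+\frac{Z_0}{h_0}+\frac{Z_1}{h_1}.$$
By (3), each sample has $1/(h\sqrt n)=h^\beta$. Lemma 1 with $m=T+1$ therefore gives
$$\mathbb E\varepsilon\le\big(1+\sqrt{T+1}\big)\big(h_0^{\beta_1}+h_1^{\beta_2}\big). \tag{6}$$

Let $A=\max\{Hb,1/a\}$ and $\varepsilon_*=\min\{\kappa,\,l/(2A)\}$. Almost surely, $w_j\in\mathcal W$ and $L_j\in[0,1]$ for every $j$. For the next three steps, fix such an outcome with $\varepsilon\le\varepsilon_*$.

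**Bounding the densities.** Consider either sample and a bin $B$ containing $w$. The number $P(B)/|B|$ is the average of $\rho$ over $B$, so it is within $H(bh)^\beta\le Hbh^\beta$ of $\rho(w)$. It is also within $Z/(ah)$ of $\hat P(B)/|B|$. Averaging over the histograms in (2) gives
$$|\hat\rho_c-\rho_c|\le A\varepsilon,\qquad|\hat\rho_{\rm mix}-\rho_{\rm mix}|\le A\varepsilon\qquad\text{on } I. \tag{7}$$

**Bounding the clean proportion.** Since $Z_0\le\varepsilon h_0\le\kappa h_0$, every test score $w_j\le\tau$ has
$$\hat p_j\le\hat P_c((-\infty,\tau])\le\lambda-\kappa h_0+Z_0\le\lambda.$$
Thus only scores above $\tau$ contribute to $\hat\pi$. As $h_0\le h_0^{\beta_1}$ and $Z_1\le Z_1/h_1$,
$$(1-\lambda)\hat\pi\le\hat P_{\rm mix}((\tau,\infty))\le(1-\lambda)\pi+h_0+Z_1\le(1-\lambda)\pi+\varepsilon. \tag{8}$$

**Bounding the posterior.** Evaluate all densities at $w_j$. By (1), (7) and (8),
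$$(\hat L_j-L_j)\,\hat\rho_{\rm mix}=\hat\pi(\hat\rho_c-\rho_c)+(\hat\pi-\pi)\rho_c+L_j(\rho_{\rm mix}-\hat\rho_{\rm mix})\le\frac{2A+M}{1-\lambda}\,\varepsilon.$$
Also $\hat\rho_{\rm mix}\ge l-A\varepsilon\ge l/2$. Hence, for every $j$,
$$\hat L_j-L_j\le K\varepsilon,\qquad K=\max\left\{\frac{2(2A+M)}{l(1-\lambda)},\ \frac1{\varepsilon_*}\right\}. \tag{9}$$

**Combining the bounds.** Let
$$V=\frac{\sum_{j\in S}(1-L_j)}{1\vee|S|}.$$
If $\varepsilon\le\varepsilon_*$, then (5) and (9) give $V\le\alpha+K\varepsilon$. If $\varepsilon>\varepsilon_*$, the same bound holds because $V\le1\le K\varepsilon$.

Conditionally on all scores and any auxiliary randomness, $S$ is fixed and, by independence, $\delta_j$ has mean $1-L_j$. Therefore
$$\mathrm{FAR}(S)=\mathbb EV\le\alpha+K\,\mathbb E\varepsilon.$$
By (6) and (3), the theorem holds with $C=K(1+\sqrt{T+1})$. $\square$

## B Remarks on the Setting

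Neither remark is used in Appendix A.

**Remark 1 (The score domain).** Under Assumption 1, the set $\{w\in I:0<\rho_{\rm mix}(w)<l\}$ is relatively open in $I$ and disjoint from $\mathcal W$. If it were nonempty, it would have positive $P_{\rm mix}$-mass, so it is empty. The intermediate value theorem then gives $\rho_{\rm mix}\ge l$ on all of $I$, which rules out $I=\mathbb R$.

This also shows that requiring $\pi>0$ loses nothing. If $\pi=0$, Assumption 2 would force $P_{\rm mix}$ to vanish on $I\cap(q,\infty)$, an interval of positive length.

On a bounded interval the assumptions are consistent. For example, take $I=[0,1]$, $\rho_c=1$, backdoored score density $2(\lambda-w)_+/\lambda^2$, and $l=\pi$.

**Remark 2 (Variants).** The same proof covers three variations of the procedure.

- Equation (45) of Hu et al. (2026) adds $1$ to the numerator of $\hat p_j$. For this version, replace $Z_0$ by $Z_0+1/n_0$. The factor $1+\sqrt{T+1}$ becomes $2+\sqrt{T+1}$.
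- Partitions drawn at random, independently of the data, are handled by conditioning on them.
- The choice (3) is used only to evaluate $\mathbb E\varepsilon$. For arbitrary $h_0,h_1\in(0,1]$, the proof gives
$$\mathrm{FAR}(S)\le\alpha+C\left(h_0^{\beta_1}+h_1^{\beta_2}+\frac1{h_0\sqrt{n_0}}+\frac1{h_1\sqrt{n_1}}\right).$$
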